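# Sparse Convex Optimization at and beyond the Accelerated Rate via Growing Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection, compressed sensing and low-rank learning ask for a sparse point whose loss matches that of the best $k$-sparse point. The standard assumption is that the loss has condition number $\kappa$ on sparse points only. The best known method returns $O(\kappa k)$ nonzeros after $O(\kappa N)$ gradient evaluations, where $N$ is the logarithm of the inverse accuracy. To our knowledge, it has been open whether this can be accelerated. We answer the question in two parts.

1) Keeping every iterate $O(\kappa k)$-sparse, we reduce the number of gradients to $O(\sqrt\kappa\,N)$, for both sparsity and rank. For vectors we also obtain $O((k\kappa)^{1/3}N)$, which beats the accelerated rate when $k\ll\sqrt\kappa$.

2) We show that the dimension-free deterministic complexity of the vector problem is
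$$\min\big\{\sqrt\kappa\,N,\;\; kN+(k\kappa)^{1/3}\min\{k,N\}^{2/3}\big\}$$
up to a factor $O(\log^2\kappa)$. The bounds match up to constants when $k\ge\sqrt\kappa$ or $N=O(1)$. For rank constraints the complexity is $\Theta(\sqrt\kappa\,N)$ for every $k$.

## 1 Introduction

Sparse convex optimization concerns a differentiable function $f:\mathbb R^d\to\mathbb R$ satisfying
$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\quad\text{for all $s$-sparse }x,y. \tag{1}$$
The ratio $\kappa=L/\mu$ is the *restricted condition number*. Nothing is assumed at denser points, not even convexity. A *query* returns $f(x)$ and $\nabla f(x)$ at an $s$-sparse point $x$. Given $\mu$, $L$, a sparsity $k$, a radius $R$ and an integer $N\ge1$, the goal is an $s$-sparse $x$ with
$$f(x)\le f(u)+4^{-N}\mu R^2\quad\text{for all $k$-sparse $u$ with }\|u\|\le R. \tag{2}$$
In the matrix version, "$k$-sparse" means "of rank at most $k$".

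Condition (1) is the usual model for high-dimensional regression, generalized linear models and matrix sensing, where the loss has no global strong convexity (Jain et al., 2014). The comparator $u$ need not be close to a stationary point of $f$. The main known guarantees are the following:

- Greedy selection needs $s=O(\kappa kN)$, so the support grows with the accuracy (Shalev-Shwartz et al., 2010).
- Iterative hard thresholding (IHT) needs $s=O(\kappa^2k)$ and $O(\kappa N)$ queries (Jain et al., 2014).
- Regularized IHT needs $s=O(\kappa k)$ and $O(\kappa N)$ queries. Its matrix counterpart needs rank $O(k(\kappa+N))$ (Axiotis and Sviridenko, 2022).

The order of the sparsity is now understood. Under a small-set expansion hypothesis, no polynomial-time method achieves $s=O(\kappa^{1-\gamma}k)$ for fixed $\gamma>0$ (Lin, Mirrokni and Woodruff, 2026). The number of queries, however, has stayed at the rate of plain gradient descent. The difficulty is that momentum produces dense points, where (1) gives no information, while thresholding the iterates breaks the usual analysis of momentum.

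This paper makes two contributions. Throughout, $s=\lceil C_0\kappa k\rceil$ for a sufficiently large absolute constant $C_0$.

First, we give faster algorithms. Win-AGD solves the vector and matrix problems with $O(\sqrt\kappa N)$ queries. Win-Cut solves the vector problem with $O((k\kappa)^{1/3}N)$ queries. A version of Win-Cut that adapts its effort to each scale uses $O(\Psi\log^2\kappa)$ queries, where
$$\Psi:=\min\big\{\sqrt\kappa\,N,\;\;kN+(k\kappa)^{1/3}\min\{k,N\}^{2/3}\big\}. \tag{3}$$

Second, we prove that every deterministic method needs $\Omega(\Psi)$ queries for vectors and $\Omega(\sqrt\kappa N)$ queries for matrices. Thus the accelerated rate is optimal for rank constraints and for $k\ge\sqrt\kappa$. For fixed $k$, the vector complexity is instead $\kappa^{1/3}+N$, up to logarithms of $\kappa$.

**Notation**

- $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms. For matrices they denote the Frobenius, nuclear and operator norms.
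- $H_k(x)$ is a best $k$-sparse approximation of $x$. It keeps the $k$ largest entries in absolute value, or the $k$ largest singular values.
- $x_K$ is the restriction of $x$ to the index set $K$, and $\mathbf 1_K$ is the indicator vector of $K$.
- $(t)_+=\max\{t,0\}$, and $\log$ has base 2 unless indicated. All hidden constants are absolute.

**Organization** Section 2 discusses earlier work. Section 3 gives three preliminary lemmas and then the algorithms. Section 4 gives the lower bound, and Section 5 concludes. The proofs are collected in the Supplemental Materials.

## 2 Related Work

Axiotis and Sviridenko (2021) first obtained sparsity $O(\kappa k)$ independently of the accuracy. Their 2022 algorithm, quoted above, is the closest result to ours. Liu and Barber (2020) show that gradient descent followed by a thresholding operator needs sparsity of order $\kappa^2k$. Khanna and Kyrillidis (2018) prove linear convergence for IHT with momentum, without obtaining a $\sqrt\kappa$ rate.

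Faster rates are known for convex programs whose own minimizer is sparse. Lin and Xiao (2015) solve the Lasso with a square-root dependence on a restricted condition number, up to a logarithm. Garber (2025) obtains improved rates from sparse updates. These results concern the minimizer of the convex program and do not give (2) for an arbitrary sparse comparator.

Guzmán (2015) asked whether the rate $1/T^2$ can be improved for Euclidean-smooth convex functions on an $\ell_1$ ball, where the lower bound is of order $1/T^3$. We understand that recent preprints of Martínez-Rubio, Guzmán and coauthors attain this order up to logarithms, and we claim no priority for the exponent in that setting. Our problem additionally requires sparse iterates, only restricted convexity and smoothness, and no dependence on $d$.

Several of our tools are classical.

- The coupling of a gradient step with a second sequence is due to Nesterov (1983); see also Allen-Zhu and Orecchia (2017). We use the weights of Beck and Teboulle (2009).
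- Cutting planes are combined with acceleration by Lan (2015) and by Bubeck and Lee (2016).
- Restarts from a thresholded point appear in Juditsky et al. (2023).
- Lemma 3 combines the center-of-gravity method (Levin, 1965; Newman, 1965) with the shifted-prior argument of sparse exponential weighting (Dalalyan and Tsybakov, 2008).
- The lower bound builds on nested resisting oracles (Nemirovski and Yudin, 1983) and smoothed maxima with decreasing offsets (Guzmán and Nemirovski, 2015).

## 3 Optimization

Our methods work in short runs. Within a run, the iterates lie in a growing subspace and are never thresholded. Thresholding happens only between runs.

### 3.1 Preliminary Results

For vectors, a *window* is a coordinate subspace, and its *size* is its dimension. For matrices, it is the space of all matrices with column space in $U$ and row space in $V$, and its size is $\max\{\dim U,\dim V\}$. Every point in a window of size at most $s$ is $s$-sparse.

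Given $x,z$ in a window $W$, a weight $\alpha\in(0,1]$ and an integer $B\ge1$, the operation $\mathrm{Step}(x,z,\alpha,B)$ is:

1. Query $g=\nabla f(y)$ at $y=(1-\alpha)x+\alpha z$.
2. Enlarge $W$ minimally so that it contains $H_B(g)$. Its size grows by at most $B$.
3. Return the orthogonal projection $\hat g$ of $g$ onto $W$, and the point $x^+=y-\hat g/L$.

**Lemma 1.** *Suppose the enlarged window has size at most $s$. Let $v$ be $s$-sparse with $\min_{w\in W}\|v-w\|_1\le r$. Then*
$$f(x^+)-f(v)\le(1-\alpha)\big(f(x)-f(v)\big)+\alpha\langle\hat g,z-v\rangle-\frac{\|\hat g\|^2}{4L}+\frac{4L\alpha^2r^2}{B}. \tag{4}$$

The truncation error is of order $\alpha^2$, which is small enough for acceleration.

The next procedure stops the window from growing with $N$. It calls a routine $\mathrm{Solve}(c,\rho)$ with center $c$ and radius $\rho$, and each call starts a new window.

> **Algorithm 1: $\mathrm{Restart}(a_0,R,N)$**
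>
> For $j=0,\dots,N-1$:
> 1. $x_j=\mathrm{Solve}(a_j,\;2^{-j}R)$.
> 2. $a_{j+1}=H_k(x_j)$.
> 3. $x_j'=\mathrm{Solve}\big((x_j+a_{j+1})/2,\;\;2^{-j}R+\|x_j-a_j\|\big)$.
>
> Return the point of least value among all $x_j$ and $x_j'$.

Fix $\eta=10^{-3}$ and a $k$-sparse $u$. The *target* of the call in line 1 is $u$, and that of the call in line 3 is $(x_j+u)/2$. Target minus center equals $u-a_j$ or $(u-a_{j+1})/2$, so it is $2k$-sparse when $a_0$ is $k$-sparse. A call with target $v$ and output $x$ *succeeds* if
$$\|v-c\|\le\rho\quad\Longrightarrow\quad f(x)\le f(v)+\eta\mu\rho^2 .$$

**Lemma 2.** *Let $a_0$ and $u$ be $k$-sparse with $\|a_0-u\|\le R$. Suppose all calls succeed, and all their outputs and targets are $s$-sparse. Then Restart returns a point of value at most $f(u)+4^{-N}\mu R^2$.*

The proof is a dichotomy. If $x_j$ is close to $u$, thresholding gives a better center. If it is far from $u$, the midpoint of $x_j$ and $u$ is substantially better than $u$, and line 3 beats $u$.

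The last lemma concerns vectors. Fix a center $c$, a set $K$ with $|K|\le2k$, an integer $n\ge1$ and a margin $\gamma>0$. Put $\sigma=\gamma/5$ and
$$|w|_n:=\|w_{K^c}\|_1+e^{-n/(2k)}\|w_K\|_1 .$$
Given unit vectors $g_0,g_1,\dots$, define probability densities on $\mathbb R^d$ by
$$\pi_0(\xi)\propto e^{-|\xi-c|_n/\sigma},\qquad \pi_{t+1}(\xi)\propto\pi_t(\xi)\,e^{-(1+\langle g_t,\xi-z_t\rangle/\sigma)_+}, \tag{5}$$
where $z_t$ is the mean of $\pi_t$.

**Lemma 3.** *The point $z_t$ agrees with $c$ outside the supports of $g_0,\dots,g_{t-1}$. If $|v-c|_n\le n\gamma$ and $\langle g_t,z_t-v\rangle\ge\gamma$ for $t=0,\dots,T-1$, then $T\le48n$.*

The number of cuts with margin $\gamma$ is therefore linear in $\|v-c\|_1/\gamma$, with no dependence on $d$.

### 3.2 Sparse Vectors and Low-Rank Matrices: Win-AGD Algorithm

Our first solver updates $z$ by a gradient step. It does not use the radius.

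> **Algorithm 2: Win-AGD$(c)$**
>
> 1. Set $T=\lceil\sqrt{8\kappa/\eta}\rceil$, $B=8kT$, $x_0=z_0=c$ and $\alpha_1=1$. Let $W$ be the smallest window containing $c$.
> 2. For $t=1,\dots,T$:
>    - $(\hat g,x_t)=\mathrm{Step}(x_{t-1},z_{t-1},\alpha_t,B)$;
>    - $z_t=z_{t-1}-\hat g/(2L\alpha_t)$;
>    - $\alpha_{t+1}^{-1}=\frac12+\frac12\sqrt{1+4\alpha_t^{-2}}$.
> 3. Return $x_T$.

**Theorem 4.** *For vectors and for matrices, $\mathrm{Restart}(0,R,N)$ with Win-AGD achieves (2) with $O(\sqrt\kappa N)$ queries, without knowing $R$. In particular, if $u^\star$ minimizes $f$ over $k$-sparse points, the output satisfies*
$$f(x)-f(u^\star)\le2\cdot4^{-N}\big(f(0)-f(u^\star)\big).$$

Apart from the gradient, a step costs $O(d)$ operations for vectors. For matrices it costs one singular value decomposition and a projection.

### 3.3 Very Sparse Vectors: Win-Cut Algorithm

Inequality (4) shows that a step can fail to decrease $f$ only if $\hat g$ separates $z$ from $v$ with a margin. Our second solver takes $z$ from (5), so that Lemma 3 bounds the number of failures. It has two optional inputs: a set $K$ with $|K|\le 2k$ and an integer cap $m$. By default $K=\emptyset$ and $m=\infty$. Let $P=\lceil\log_8(8k\kappa/\eta)\rceil$.

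> **Algorithm 3: Win-Cut$(c,\rho;K,m)$**
>
> 1. Let $W$ consist of the coordinates in $\mathrm{supp}(c)\cup K$. Let $x$ be the point returned by $\mathrm{Step}(c,c,1,4)$.
> 2. For each phase $p=1,\dots,P$, set
> $$\delta_p=8^{1-p}kL\rho^2,\qquad n=\min\{2^p,m\},\qquad\gamma=\sqrt{n\delta_p/(4L)},$$
> reset the density to $\pi_0$, and repeat $62n$ times:
>    - Let $z$ be the mean of the current density and $(\hat g,x^+)=\mathrm{Step}(x,z,1/n,4n^2)$.
>    - If $f(x^+)\le f(x)-\delta_p/(2n)$, set $x=x^+$.
>    - Otherwise, if $\hat g\ne0$, update the density by (5) with the unit vector $\hat g/\|\hat g\|$.
> 3. Return $x$.

**Lemma 5.** *Win-Cut makes $O(\min\{(k\kappa)^{1/3},mP\})$ queries and adds $O(k\kappa)$ coordinates to its window. Suppose the final window has size at most $s$. Let $v$ be $s$-sparse, with $v-c$ being $2k$-sparse and $\|v-c\|\le\rho$. If*
$$m\ge2^P\qquad\text{or}\qquad|v-c|_m\le\rho\sqrt{\eta m^3/(32\kappa)}, \tag{6}$$
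*then the output satisfies $f(x)\le f(v)+\eta\mu\rho^2$.*

**Theorem 6.** *For vectors, $\mathrm{Restart}(0,R,N)$ with Win-Cut achieves (2) with $O((k\kappa)^{1/3}N)$ queries.*

This is a statement about queries. Between queries, Win-Cut computes the mean of an explicit log-concave density in $O(k\kappa)$ variables.

### 3.4 High Accuracy: Capped Win-Cut Algorithm

Theorem 6 pays for discovering $k$ new coordinates at every scale. However, each coordinate of $u$ needs to be discovered only once. The next method places the known coordinates in $K$, and doubles the cap until a gradient test certifies progress.

> **Algorithm 4: Capped Win-Cut**
>
> Set $a=0$, $M=\lceil\log_4(32\kappa^3)\rceil$ and $E=\lceil N/\log\kappa\rceil$. For each epoch $e=0,\dots,E-1$, put $R_e=\kappa^{-e}R$ and do:
> 1. For $m=1,2,4,\dots,2^P$:
>    - Compute $x=\mathrm{Restart}(a,R_e,M)$ using Win-Cut with cap $m$. In round $j$, take $K=\mathrm{supp}(a)\cup\mathrm{supp}(a_j)$ for the first call and $K=\mathrm{supp}(a)\cup\mathrm{supp}(a_{j+1})$ for the second.
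>    - Let $\hat g$ be $\nabla f(x)$ restricted to $\mathrm{supp}(x)$ and to its $k$ largest other entries in absolute value. Query $x-\hat g/L$.
>    - If $\|\hat g\|\le\mu R_e/(4\kappa)$, leave the loop over $m$.
> 2. Set $a=H_k(x)$.
>
> Return the best point queried.

**Theorem 7.** *For vectors and $\kappa\ge2$, (2) can be achieved with $O(\Psi\log^2\kappa)$ queries. When $k\le\sqrt\kappa$ and $N\ge\log\kappa$, it suffices to run Algorithm 4, stopping it after that many queries if it has not finished.*

## 4 Lower Bound

We construct the hard function in stages of geometrically decreasing scale. In each stage the adversary hides $h$ useful coordinates in a block of $n$, and each query eliminates one candidate. Smoothness allows this whenever $n^3\lesssim h\kappa$. Reusing one block in all stages gives the terms $kN$ and $\sqrt\kappa N$ in (3). Opening a new block in each stage gives the remaining term.

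**Theorem 8.** *Let $\kappa\ge129$, let $s$ be any finite sparsity level, and let the dimension be sufficiently large. Every deterministic method that achieves (2) needs*

- *$\Omega(\Psi)$ queries for vectors, for every $k\ge2$;*
- *$\Omega(\sqrt\kappa N)$ queries for matrices, for every $k\ge1$.*

*The hard functions are $\mu$-strongly convex and $L$-smooth on the whole space.*

Theorems 4, 6, 7 and 8 together give the dimension-free deterministic complexity, for the parameters of Theorem 8:

| Setting | Number of queries |
|---|---|
| Matrices, any rank $k$ | $\Theta(\sqrt\kappa\,N)$ |
| Vectors, $k\ge\sqrt\kappa$ | $\Theta(\sqrt\kappa\,N)$ |
| Vectors, $k\le\sqrt\kappa$, $N=O(1)$ | $\Theta((k\kappa)^{1/3})$ |
| Vectors, all $k\ge2$ and $N$ | between $\Omega(\Psi)$ and $O(\Psi\log^2\kappa)$ |

## 5 Conclusion

Sparse convex optimization can be accelerated under the restricted assumption (1), with every iterate $O(\kappa k)$-sparse. The rate $\sqrt\kappa N$ is optimal for rank constraints and for $k\ge\sqrt\kappa$. Sparser vector problems admit faster rates, described by (3).

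Our bounds leave a factor $\log^2\kappa$ when $k<\sqrt\kappa$ and $N$ is large, and the lower bound covers deterministic methods only. We have not optimized the constant $C_0$, which is large.

## Supplemental Materials: Proofs

**Proof of Lemma 1**

Let $\Pi$ be the orthogonal projection onto the enlarged window, and let $g'=H_B(g)\in W$. Since $\langle\hat g,g'\rangle=\langle g,g'\rangle=\|g'\|^2$, we have $\|g'\|\le\|\hat g\|$. Also $\|g-g'\|_\infty\le\|g'\|/\sqrt B$.

The map $\Pi$ does not increase $\|\cdot\|_\infty$. For matrices this holds because it has the form $X\mapsto P_UXP_V$ with orthogonal projections $P_U,P_V$. From $g-\hat g=(I-\Pi)(g-g')$ we get
$$\|g-\hat g\|_\infty\le2\|\hat g\|/\sqrt B .$$
The residual $g-\hat g$ is orthogonal to $W$, which contains $z$. Therefore
$$\alpha\langle g-\hat g,z-v\rangle\le\frac{2\alpha r\|\hat g\|}{\sqrt B}\le\frac{\|\hat g\|^2}{4L}+\frac{4L\alpha^2r^2}B .$$

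The points $x,y,x^+,v$ are $s$-sparse. The upper bound in (1) gives
$$f(x^+)\le f(y)-\frac{\|\hat g\|^2}{2L}.$$
The lower bound in (1), applied from $y$ to $x$ and from $y$ to $v$ with weights $1-\alpha$ and $\alpha$, gives
$$f(y)\le(1-\alpha)f(x)+\alpha f(v)+\alpha\langle g,z-v\rangle .$$
Combining the last three displays proves (4). ∎

**Proof of Lemma 2**

Put $\rho_j=2^{-j}R$ and suppose $\|a_j-u\|\le\rho_j$, which holds for $j=0$. Then
$$f(x_j)\le f(u)+\eta\mu\rho_j^2. \tag{7}$$
Let $D=\|x_j-u\|$. Since $u$ is $k$-sparse, $\|a_{j+1}-x_j\|\le D$, and so $\|a_{j+1}-u\|\le2D$.

If $D\le\rho_j/4$, then $\|a_{j+1}-u\|\le\rho_{j+1}$. If this case occurs in every round, then (7) with $j=N-1$ proves the claim, because $4\eta\le1$.

Otherwise consider the first round with $D>\rho_j/4$. The second call has radius $\rho'=\rho_j+\|x_j-a_j\|$, and
$$D\le\rho'\le2\rho_j+D\le9D .$$
Its target $v=(x_j+u)/2$ lies at distance $\|u-a_{j+1}\|/2\le D\le\rho'$ from its center. Apply (1) from $v$ to $x_j$ and from $v$ to $u$, and then use (7):
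$$f(v)\le\frac{f(x_j)+f(u)}2-\frac{\mu D^2}8\le f(u)+\Big(8\eta-\frac18\Big)\mu D^2 .$$
Hence $f(x_j')\le f(v)+81\eta\mu D^2\le f(u)$, because $89\eta<1/8$. ∎

**Proof of Lemma 3**

The density $\pi_0$ is a product of densities symmetric about the coordinates of $c$. A coordinate untouched by $g_0,\dots,g_{t-1}$ keeps its marginal under $\pi_t$. This proves the first claim.

For the second claim, put
$$\ell_t(\xi)=(1+\langle g_t,\xi-z_t\rangle/\sigma)_+,\qquad Z=\mathbb E_{\pi_0}e^{-\sum_{t<T}\ell_t}=\prod_{t<T}\mathbb E_{\pi_t}e^{-\ell_t}.$$
Each $\pi_t$ is log-concave. We use Grünbaum's inequality in the following form: under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007). It shows that $\ell_t\ge1$ with $\pi_t$-probability at least $1/e$. Thus
$$Z\le\big(1-e^{-1}(1-e^{-1})\big)^T\le e^{-T/4}.$$

For a lower bound, let $\zeta$ have independent coordinates with density $\frac12e^{-|t|}$. The density of $v+\sigma\zeta$ is $\nu(\xi)=(2\sigma)^{-d}e^{-\|\xi-v\|_1/\sigma}$. Since $|\xi-c|_n\le n\gamma+\|\xi-v\|_1$ and $|K|\le2k$,
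$$\pi_0(\xi)=(2\sigma)^{-d}e^{-n|K|/(2k)}e^{-|\xi-c|_n/\sigma}\ge e^{-6n}\nu(\xi).$$
The margin assumption and $\gamma=5\sigma$ give
$$\ell_t(v+\sigma\zeta)\le(\langle g_t,\zeta\rangle-4)_+\le\langle g_t,\zeta\rangle^2/16 .$$
The right side has mean $1/8$, because each coordinate of $\zeta$ has variance 2. Jensen's inequality now gives $Z\ge e^{-6n-T/8}$. Comparing the two bounds on $Z$ yields $T\le48n$. ∎

**Proof of Theorem 4**

A call enlarges its window by at most $s_0=8kT^2=O(k\kappa)$. The two calls of a round therefore use windows of size at most $k+s_0$ and $k+2s_0$, and their targets are $(2k+s_0)$-sparse. So (1) applies throughout when $C_0$ is large enough.

Consider a call with center $c$ and target $v$. Lemma 1 applies with $r=\|v-c\|_1\le\sqrt{2k}\,\|v-c\|$. The update of $z$ gives
$$\alpha_t\langle\hat g,z_{t-1}-v\rangle-\frac{\|\hat g\|^2}{4L}=L\alpha_t^2\big(\|z_{t-1}-v\|^2-\|z_t-v\|^2\big).$$
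The weights satisfy $\alpha_1=1$, $(1-\alpha_t)/\alpha_t^2=1/\alpha_{t-1}^2$ for $t\ge2$, and $\alpha_T\le2/T$. Divide (4) by $\alpha_t^2$ and sum over $t$ to obtain
$$f(x_T)-f(v)\le L\alpha_T^2\Big(\|c-v\|^2+\frac{4Tr^2}B\Big)\le\frac{8L\|c-v\|^2}{T^2}\le\eta\mu\|c-v\|^2 .$$
Every call succeeds, so Lemma 2 gives (2). The number of queries is $O(TN)=O(\sqrt\kappa N)$.

The iterates do not depend on $R$, so we may take $R=\|u^\star\|$. All multiples of $u^\star$ are $k$-sparse, which implies $\langle\nabla f(u^\star),u^\star\rangle=0$. Then (1) gives $\mu\|u^\star\|^2\le2(f(0)-f(u^\star))$, proving the last claim. ∎

**Proof of Lemma 5**

Phase $p$ makes $O(\min\{2^p,m\})$ queries and adds at most $248\cdot8^p$ coordinates. Since $8^P=O(k\kappa)$, the two cost bounds follow. By Lemma 3, each mean $z$ lies in the current window.

Write $\Delta=f(x)-f(v)$, $r=\sqrt{2k}\,\rho\ge\|v-c\|_1$ and $\delta_0=8kL\rho^2$. After the initial step, (4) gives
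$$\Delta\le r\|\hat g\|-\frac{\|\hat g\|^2}{4L}+Lr^2\le2Lr^2\le\delta_0 .$$
We show that phase $p$ reduces $\Delta$ from at most $\delta_{p-1}=8\delta_p$ to at most $\delta_p$. This suffices, because the choice of $P$ gives
$$\eta\mu\rho^2/8\le\delta_P\le\eta\mu\rho^2 .$$

First we check that $|v-c|_n\le n\gamma$, where $n\gamma=\sqrt{n^3\delta_p/(4L)}$. If $n=2^p$, then $n\gamma=r$ and the claim holds. If $n=m<2^p$, then $n\gamma\ge\rho\sqrt{\eta m^3/(32\kappa)}$, and the claim follows from (6).

The window contains $c+(v-c)_K$, so the $\ell_1$ distance from $v$ to the window is at most $n\gamma$. With $\alpha=1/n$ and $B=4n^2$, the last term of (4) is at most $L\gamma^2/n^2$.

Suppose that $\Delta>\delta_p$ at the end of the phase. Since $f(x)$ never increases, this holds throughout the phase. If a step has $\langle\hat g,z-v\rangle\le\gamma\|\hat g\|$, then the two middle terms of (4) sum to at most $L\gamma^2/n^2$, and
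$$f(x^+)-f(v)\le\Big(1-\frac1n\Big)\Delta+\frac{2L\gamma^2}{n^2}=\Delta-\frac\Delta n+\frac{\delta_p}{2n}<\Delta-\frac{\delta_p}{2n}.$$
Such a step is accepted. Thus every rejected step has $\hat g\ne0$ and satisfies the margin condition of Lemma 3, so at most $48n$ steps are rejected.

Fewer than $14n$ steps are accepted, since each gains $\delta_p/(2n)$ and the total gain is less than $7\delta_p$. This contradicts the fact that the phase has $62n$ steps. ∎

**Proof of Theorem 6**

By Lemma 5, a call adds at most $s_0=O(k\kappa)$ coordinates. As in the proof of Theorem 4, all windows and targets stay within sparsity $s$. With $m=\infty$, Lemma 5 shows that each of the $2N$ calls succeeds and costs $O((k\kappa)^{1/3})$ queries. Lemma 2 gives (2). ∎

**Proof of Theorem 7**

If $k\ge\sqrt\kappa$, then $\Psi=\sqrt\kappa N$ and Theorem 4 applies. Assume $k\le\sqrt\kappa$. Both terms of the sum in (3) are then at most $\sqrt\kappa N$, so $\Psi$ is at least half of that sum. If $N<\log\kappa$, Theorem 6 suffices. Assume therefore that $N\ge\log\kappa$.

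With $s_0$ as in the previous proof, all windows, targets and test points of Algorithm 4 have sparsity at most $3k+2s_0\le s$.

Fix $u$ as in (2). Once a queried point has value at most $f(u)$, the output is good regardless of later steps. We may therefore analyze the run under the assumption that no such point has been queried so far. We show by induction that $\|a-u\|\le R_e$ at the start of epoch $e$. This holds for $e=0$.

*Passing the test certifies progress.* By (1) and the choice of $\hat g$,
$$f(x)-f(u)+\frac\mu2\|x-u\|^2\le\langle\nabla f(x),x-u\rangle\le\|\hat g\|\,\|x-u\| .$$
Since $f(x)>f(u)$, we have $\|x-u\|\le2\|\hat g\|/\mu$. If the test passes, then $\|x-u\|\le R_{e+1}/2$. Consequently
$$\|H_k(x)-u\|\le R_{e+1},\qquad f(x)-f(u)\le\mu R_{e+1}^2 .$$
This continues the induction. For $e=E-1$ it gives (2), because $R_E\le2^{-N}R$.

*A sufficiently large cap passes the test.* Define
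$$\tau=\frac{2^{-M}}{k\sqrt\kappa},\qquad k_e=\big|\{i:\ \tau R_e<|u_i|\le R_e\}\big| .$$
Consider a call in epoch $e$, with radius $\rho\ge2^{-M}R_e$. Let $w$ be its target minus its center, and suppose $\|w\|\le\rho$.

For $i\notin K$, the entry $w_i$ equals $u_i$ or $u_i/2$. Also $|u_i|\le R_e$, since $i\notin\mathrm{supp}(a)$. Hence
$$\|w_{K^c}\|_1\le\sqrt{k_e}\,\rho+k\tau R_e\le(\sqrt{k_e}+\kappa^{-1/2})\rho .$$
If $m\ge k\ln(2k\kappa)$, then
$$e^{-m/(2k)}\|w_K\|_1\le e^{-m/(2k)}\sqrt{2k}\,\rho\le\kappa^{-1/2}\rho .$$
So (6) holds when $m=2^P$, and also whenever
$$m\ge m_e:=\max\Big\{k\ln(2k\kappa),\ \ (32/\eta)^{1/3}\big(\sqrt{\kappa k_e}+2\big)^{2/3}\Big\}.$$
For such $m$ all calls succeed, and Lemma 2 gives $f(x)\le f(u)+4^{-M}\mu R_e^2$. Our standing assumption and (1) give
$$f(u)<f(x-\hat g/L)\le f(x)-\frac{\|\hat g\|^2}{2L}.$$
It follows that $\|\hat g\|^2\le2L\,4^{-M}\mu R_e^2\le\big(\mu R_e/(4\kappa)\big)^2$, so the test passes.

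*Counting queries.* We have $M,P=O(\log\kappa)$, and the caps double. Epoch $e$ therefore costs
$$O(MPm_e)=O\big(\log^2\kappa\cdot(k\log\kappa+(\kappa k_e)^{1/3})\big).$$
Since $1/\tau=\kappa^{O(1)}$, each coordinate of $u$ is counted in $O(1)$ epochs. Thus $\sum_ek_e=O(k)$, and only $O(\min\{k,N\})$ of the $k_e$ are nonzero. Hölder's inequality gives
$$\sum_ek_e^{1/3}=O\big(k^{1/3}\min\{k,N\}^{2/3}\big).$$
Finally, $E\log\kappa\le2N$. The total is $O(\Psi\log^2\kappa)$. ∎

**Proof of Theorem 8**

Rescale the objective so that $L=\kappa-1\ge128$ and $\mu=L/(L+1)$. We construct a maximum $F$ of finitely many 1-strongly convex functions, called *pieces*, and take its Moreau envelope
$$f(x)=\min_y\Big\{F(y)+\frac L2\|y-x\|^2\Big\}.$$
It is standard that $f$ is $L$-smooth and $L/(L+1)$-strongly convex, that $f\le F$, and that $\nabla f(x)=L(x-y)$ for the minimizing $y$. We call this $y$ the *proximal point* of $x$. We count the output of the method as its last query, and add dummy queries if needed.

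*Step 1: the adversary.* Choose integers $h\ge1$, $n\ge2h$ and $1\le J\le\lceil N/7\rceil$ with
$$16n^3\le hL. \tag{8}$$
Put $\theta_j=100^{-j}R/\sqrt{2h}$, $G_j=4n\theta_j$ and $c_0=0$. Stage $j\in\{0,\dots,J-1\}$ uses a block $I_j$ of $n$ coordinates. The whole construction follows one of two modes.

- *Reuse:* $n=2h$, and all blocks are equal.
- *Fresh:* $I_j$ is disjoint from all earlier blocks and from the supports of all earlier queries. This is possible in sufficiently large dimension.

A stage answers $n-h$ queries. At its $t$-th query $x$, let $F^{\rm old}$ be the maximum of the existing pieces. For each $i\in I_j$ not yet chosen in this stage, define the candidate piece
$$F^i(y)=\frac12\|w\|^2+4\theta_j\Big(n|w_i|-\sum_{l\in I_j}w_l\Big)+3h\theta_j^2-\frac{tG_j^2}L,\qquad w=y-c_j. \tag{9}$$
Let $f_i$ be the value at $x$ of the envelope of $\max\{F^{\rm old},F^i\}$. The adversary chooses an $i$ that maximizes $f_i$ and adds the piece $F^i$. It answers according to the envelope of $F^{\rm new}=\max\{F^{\rm old},F^i\}$.

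At the end of the stage, let $S_j\subset I_j$ be the $h$ coordinates never chosen, and put $c_{j+1}=c_j+\theta_j\mathbf 1_{S_j}$.

Fix one query $x$ of stage $j$, and let $y$ be its proximal point for $F^{\rm new}$. Steps 2 and 3 show that every later piece is at most $F^{\rm new}(y)$ at $y$. Then $F\ge F^{\rm new}$, with equality at $y$. So $y$ is also the proximal point for $F$, and the answer agrees with the final function $f$.

*Step 2: later pieces of the same stage.* We claim that every candidate $i'$ satisfies
$$F^{i'}(y)\le F^{\rm new}(y)+G_j^2/L. \tag{10}$$
By the optimality condition for a maximum, there is $p\in[0,1]$ such that $y$ minimizes
$$\Lambda=(1-p)F^{\rm old}+pF^i+\tfrac L2\|\cdot-x\|^2,$$
with $\Lambda(y)=f_i$. At the very first query there is no old piece, and we take $p=1$.

The difference $F^{i'}-F^i$ is $\sqrt2G_j$-Lipschitz and $\Lambda$ is $L$-strongly convex. Therefore
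$$f_i\ge f_{i'}\ge\min\big\{\Lambda+p(F^{i'}-F^i)\big\}\ge f_i+p\big(F^{i'}(y)-F^i(y)\big)-\frac{p^2G_j^2}L .$$
If $p>0$, this proves (10).

If $p=0$, it shows that $f_{i'}=\min\Lambda$. The objective defining $f_{i'}$ is at least $\Lambda$, whose unique minimizer is $y$. So that objective equals $\Lambda$ at $y$, which means $F^{i'}(y)\le F^{\rm old}(y)$. Again (10) holds.

The offset in (9) grows by $G_j^2/L$ per query, so (10) covers all later pieces of stage $j$.

We also obtain a lower bound at $y$. Put $w=y-c_j$ and $b=\|w_{I_j}\|_\infty$. A coordinate attaining $b$ either has a piece already or is covered by (10). In both cases the offset is at most $nG_j^2/L$, which is at most $h\theta_j^2$ by (8). Hence
$$F^{\rm new}(y)\ge\frac12\|w\|^2+4\theta_j\sum_{l\in I_j}(b-w_l)+2h\theta_j^2. \tag{11}$$
Every term $b-w_l$ is nonnegative.

*Step 3: pieces of later stages.* For $j<q\le J$, write $c_q-c_j=\theta_j\mathbf 1_{S_j}+e$. Then $e\ge0$ coordinatewise, and
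$$\|e\|_\infty\le\frac{\theta_j}{99},\qquad\|e\|_1\le\frac{h\theta_j}{99},\qquad\frac12\|c_q-c_j\|^2\le0.52\,h\theta_j^2. \tag{12}$$
At $y$, a piece of stage $q>j$ is at most
$$\frac12\|w\|^2-\theta_j\sum_{l\in S_j}w_l+0.52\,h\theta_j^2+3h\theta_q^2+X,$$
where
$$X=-\langle e,w\rangle+8n\theta_q\|(y-c_q)_{I_q}\|_\infty .$$

In fresh mode, $y$ is supported on $\mathrm{supp}(x)\cup I_0\cup\dots\cup I_j$. Indeed, any other coordinate enters the proximal objective only through $\frac{1+L}2y_l^2$. So $y$ vanishes on all later blocks, and $X=0$.

In reuse mode, $n=2h$ and (12) give
$$X\le\frac{h\theta_jb}{99}+0.16\,h\theta_j\,(b+1.02\,\theta_j)\le h\theta_jb+0.17\,h\theta_j^2 .$$

In both modes the piece is at most
$$\frac12\|w\|^2+\theta_j\sum_{l\in S_j}(b-w_l)+h\theta_j^2,$$
which is at most $F^{\rm new}(y)$ by (11). All answers are therefore consistent with $f$.

*Step 4: a better sparse point.* Let $u=c_J$. Then $\|u\|\le\sqrt h\sum_j\theta_j\le R$.

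A piece of stage $j$ has index $i\in I_j\setminus S_j$. By (12) with $q=J$, its value at $u$ is at most
$$(0.52-4+3)\,h\theta_j^2+4n\theta_je_i .$$
The last term is zero in fresh mode and at most $8h\theta_j^2/99$ in reuse mode. Thus $f(u)\le F(u)\le0$.

On the other hand, (11) shows that each of the $J(n-h)$ queried points satisfies
$$f(x)\ge2h\theta_{J-1}^2=10^{-4(J-1)}R^2\ge4^{-N}R^2>4^{-N}\mu R^2 .$$
Here we used $J-1\le N/7$ and $10^4<4^7$.

The point $u$ is $2h$-sparse in reuse mode and $Jh$-sparse in fresh mode. Whenever this sparsity is at most $k$, the method needs at least $J(n-h)\ge Jn/2$ queries.

*Step 5: parameters.* Use reuse mode with $J=\lceil N/7\rceil$ and $h=\lfloor\min\{k/2,\sqrt{L/128}\}\rfloor$. Then (8) holds, and we obtain $\Omega(\min\{k,\sqrt\kappa\}N)$. This is $\Omega(\Psi)$ when $k\ge\sqrt{L/128}$.

When $k<\sqrt{L/128}$, also use fresh mode with
$$J=\min\{k,\lceil N/7\rceil\},\qquad h=\lfloor k/J\rfloor,\qquad n=\lfloor(hL/16)^{1/3}\rfloor .$$
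Then (8) holds, and $n\ge2h$ because $128h^2\le L$. This gives $\Omega\big((k\kappa)^{1/3}\min\{k,N\}^{2/3}\big)$. The larger of the two bounds is $\Omega(\Psi)$.

For matrices, treat the entries as coordinates. Use reuse mode with $J=\lceil N/7\rceil$, $h=\lfloor\sqrt{L/128}\rfloor$ and a block inside the first column. Reuse mode places no restriction on the queries, and $u$ has rank one. This gives $\Omega(\sqrt\kappa N)$ for every $k\ge1$. ∎
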